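\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}
\title{Minimax Regret of Byzantine-Robust Distributed Online Learning: Adversarial Participants Cost Only an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the minimax stochastic regret of distributed online learning when a fraction $\alpha$ of the $n$ participants is Byzantine. Suppose the honest losses are i.i.d., with an $L$-smooth, $\mu$-strongly convex expectation and gradient variance at most $\sigma^2$. Dong, Wu, Ling and Tian proved an $\mathcal{O}(\log T)$ regret bound whose coefficient grows with $L/\mu$ and with the Byzantine fraction. We show that, up to a constant factor, neither dependence is necessary. Under the same assumptions, a polynomial-time algorithm has regret $\mathcal{O}\big(LD^2+\frac{\sigma^2}{\mu}(\frac{\log T}{n}+\alpha)\big)$, where $D$ is the initial distance to the solution and $\alpha$ is bounded away from $\frac12$. All three terms are tight. For every $\alpha<\frac12$, we further prove that the minimax regret is $(1+o(1))\frac{\sigma^2}{2\mu h}\log T$, where $h$ is the number of honest participants. This constant could not be improved even if the server knew who is honest. The method also gives an adversarial regret bound that is sublinear whenever the disagreements among the honest gradients cancel over time.
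\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{nline} learning asks for a decision before each loss is revealed, and judges the decisions by their regret against the best fixed one. In its distributed version, $n$ participants observe separate streams of losses and report to a server. Collaboration pays off when the streams are i.i.d. For a $\mu$-strongly convex expected loss and gradient variance $\sigma^2$, averaging the reports reduces the regret over $T$ steps from order $\frac{\sigma^2}{\mu}\log T$ to order $\frac{\sigma^2}{\mu n}\log T$.

This gain is at risk when a fraction $\alpha$ of the participants is Byzantine and may report anything. Dong, Wu, Ling and Tian \cite{dong} showed that online gradient descent with robust aggregation then suffers linear adversarial regret. For i.i.d.\ losses with an $L$-smooth expectation, their Theorem 2 states that momentum achieves the stochastic regret
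\begin{align}\label{eq:old}
\mathcal{O}\Big(\frac{\sigma^2}{h}\big(1+h^2C_\alpha^2\big)\frac{L^4}{\mu^4}\log T\Big),
\end{align}
where $h$ counts the honest participants and $C_\alpha$ measures the error of the aggregation rule. For fixed $\alpha>0$, this bound does not decrease as $n$ grows. Some such loss appears unavoidable. At any given step $t$, the worst-case error of every algorithm is $\Omega(\frac{\alpha\sigma^2}{\mu t})$ \cite{farhadkhani}, and these errors add up to $\Omega(\frac{\alpha\sigma^2}{\mu}\log T)$. This leads to our question: \textit{Must the regret caused by the Byzantine participants keep growing with time?}

We show that it need not. Under the assumptions behind \eqref{eq:old}, and for $\alpha$ bounded away from $\frac12$, our main result (Theorem \ref{thm:main}) is the stochastic regret bound
\begin{align}\label{eq:new}
\mathcal{O}\Big(L\|w_1-w^*\|^2+\frac{\sigma^2}{\mu n}\log T+\frac{\alpha\sigma^2}{\mu}\Big),
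\end{align}
where $w_1$ is the first decision and $w^*$ is the solution. The logarithmic term has the attack-free order and contains no condition number. Matching lower bounds show that \eqref{eq:new} is the minimax rate. Theorem \ref{thm:sharp} goes on to identify the exact coefficient of $\log T$ for every honest majority.

Our server does not aggregate each step separately. It enforces the usual guarantee of online gradient descent for all weightings of the participants at once, up to a penalty that depends on the weighting. The analysis is then free to choose, in hindsight, a cheap weighting supported on the honest participants. Because this guarantee is deterministic, it also bounds the adversarial regret (Theorem \ref{thm:adv}).

Section \ref{sec:related} reviews earlier results and Section \ref{sec:problem} defines the problem. Section \ref{sec:adv} presents the algorithm and its adversarial regret. Section \ref{sec:sto} gives the stochastic upper and lower bounds, and Section \ref{sec:conc} concludes. The theorems are proved in the appendices.

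\section{Related works}\label{sec:related}

The closest work is \cite{dong}, whose model and assumptions we adopt. Besides \eqref{eq:old}, it proves the adversarial regret bound
\begin{align}\label{eq:oldadv}
4L\|w_1-w^*\|^2+\frac{48L}{\mu^2}\xi^2\log T+\frac{2}{\mu}C_\alpha^2\sigma^2T.
\end{align}
Here $\sigma$ bounds the deviation of each honest gradient from the honest average, and $\xi$ bounds that average at $w^*$.

Sharper rates than \eqref{eq:old} are known in Byzantine-robust stochastic optimization, where only the final output matters. With almost surely bounded noise, the work of \cite{alistarh} reaches error $\tilde{\mathcal{O}}(\frac{\sigma^2}{\mu t}(\frac1n+\alpha^2))$ after $t$ steps. Lower bounds of this order appear in \cite{alistarh,yin}. With bounded variance and identically distributed data, the work of \cite{farhadkhani} proves the upper bound $\mathcal{O}(\frac{L\sigma^2}{\mu^2t}(\frac1n+\alpha))$ and the lower bound $\Omega(\frac{\sigma^2}{\mu t}(\frac1n+\alpha))$. More recent analyses of methods built on robust aggregation rules cover heterogeneous data \cite{shi,ruan}. In all these upper bounds, the attack enters the coefficient of $1/t$, and hence that of $\log T$ after summation.

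The work of \cite{kane} observes that a fixed set of corrupted sources cannot do full damage in every round. It studies online mean estimation with a number of sensors polynomial in the number of rounds. Its efficient estimator has a total error logarithmic in the number of rounds, and inefficient estimators remove the logarithm for product distributions. Our setting has a fixed number of participants, an unlimited horizon, and noise whose law depends on decisions that the attackers influence.

Several of our tools are known. Following the leader on quadratic surrogates comes from \cite{hazan}, and responding to the currently worst comparator is in the spirit of approachability \cite{blackwell}. Comparing cumulative gradients with those of a majority is due to \cite{alistarh}. Lowering weights so that most of the removed mass is corrupted is the filtering method of robust statistics \cite{dk}. Our contribution is the joint minimization over decisions and weights, the penalties that keep it convex, and the resulting regret bounds. Table \ref{tab} summarizes the comparison.

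\begin{table}[h]
\caption{Orders of stochastic regret, without initialization terms. The starred works bound the error of a final output; their rows show that error summed over $t\le T$.}\label{tab}
\centering
\begin{tabular}{lll}
\toprule
 & noise & regret\\ \midrule
\cite{dong} & bounded variance & $\frac{\sigma^2}{h}(1+h^2C_\alpha^2)\frac{L^4}{\mu^4}\log T$\\[2pt]
\cite{farhadkhani}$^*$ & bounded variance & $\frac{L\sigma^2}{\mu^2}(\frac1n+\alpha)\log T$\\[2pt]
\cite{alistarh}$^*$ & bounded almost surely & $\frac{\sigma^2}{\mu}(\frac1n+\alpha^2)\log T$, up to further logarithms\\[2pt]
Theorem \ref{thm:main} (tight) & bounded variance & $\frac{\sigma^2}{\mu}(\frac{\log T}{n}+\alpha)$\\ \bottomrule
\end{tabular}
\end{table}

\section{Problem Statement}\label{sec:problem}

Of the participants $1,\dots,n$, those in a fixed but unknown set $\cH$ of size $h$ are honest. The other $b=n-h$ are Byzantine, and $\alpha=b/n<\frac12$. Throughout, $\gamma$ is any number with $0<\gamma\le1-2\alpha$, so that
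\begin{align}\label{eq:gamma}
b\le\frac n2-\frac{\gamma n}{2},\qquad h\ge\frac n2+\frac{\gamma n}{2}.
\end{align}
At step $t$, the server announces $w_t\in\R^d$. Each honest participant $j$ then observes a loss $f_t^j$ and sends $g_t^j=\nabla f_t^j(w_t)$, which is equivalent to sending a local gradient step. Each Byzantine participant $j$ sends an arbitrary $g_t^j\in\R^d$. The attackers may collude, and they see all losses and messages up to and including step $t$.

With $f_t:=\frac1h\sum_{j\in\cH}f_t^j$, the adversarial regret is
\begin{align*}
R_T:=\sum_{t=1}^Tf_t(w_t)-\min_w\sum_{t=1}^Tf_t(w).
\end{align*}
Let $\cF_t$ denote the whole history through step $t$, so that $w_t$ is $\cF_{t-1}$-measurable. In the i.i.d.\ setting, the honest losses of step $t$ are drawn from a distribution $\mathcal{D}$, independently of each other and of $\cF_{t-1}$. With $F:=\E_{f\sim\mathcal{D}}f$, the stochastic regret is
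\begin{align*}
S_T:=\E\sum_{t=1}^T\big(F(w_t)-\min_wF(w)\big).
\end{align*}
In each setting, $w^*$ denotes the minimizer in the definition of the regret. Logarithms are natural unless a base is shown.

\section{Adversarial Regret Bound of Byzantine-Robust Follow-the-Joint-Leader}\label{sec:adv}

The algorithm takes a number $\epsilon\in(0,\frac14]$ and a closed convex set $\cW\ni w_1$. Set
\begin{align*}
t_0:=\Big\lceil\frac{6L}{\epsilon\mu}\Big\rceil,\qquad \tau_t:=t+t_0,\qquad \eta_t:=\frac{1}{(1-2\epsilon)\mu\tau_t},\qquad m_k:=2^kt_0.
\end{align*}
For $k\ge1$, \emph{epoch} $k$ consists of the steps $t$ with $m_{k-1}<\tau_t\le m_k$. The server groups consecutive epochs into \emph{phases} $r=1,2,\dots$. We write $r(t)$ for the phase containing step $t$, and $t[r]$ for the last step of phase $r$ that is not later than $t$.

Let $G_t^j$ be the sum of $g_s^j$ over the steps $s\le t$ of phase $r(t)$. The \emph{score} of participant $j$ measures how far this sum is from those of a majority:
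\begin{align}\label{eq:score}
z_t^j:=\frac{1}{\tau_t}\min_{\mathcal{S}\subseteq\{1,\dots,n\},\,|\mathcal{S}|>n/2}\ \max_{i\in\mathcal{S}}\|G_t^j-G_t^i\|^2 .
\end{align}
It is computed by sorting $n$ distances. The scores determine the penalties.

\begin{definition}[Admissible penalty rule]\label{def}
A penalty rule chooses the phases and coefficients $a_t^j$ online, together with a constant $\underline a\ge0$. It is admissible if $a_t^j\ge\underline a$, each $a_t^j$ is nondecreasing in $t$ within a phase, and $\sum_{j=1}^nz_t^j/a_t^j\le1$ for all $t$, where $0/0:=0$.
\end{definition}

A \emph{weighting} $\bp=(p_1,p_2,\dots)$ assigns to each phase $r$ a vector $p_r\in\R^n$ whose entries sum to one. Negative entries are allowed. Define
\begin{align*}
g_t(\bp):=\sum_{j=1}^np_{r(t)}^jg_t^j,\qquad P_t(\bp):=\sum_{r\le r(t)}\Big(\sum_{j=1}^na_{t[r]}^j(p_r^j)^2-\frac{\underline a}{n}\Big),\qquad P_0:=0,
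\end{align*}
and
\begin{align}\label{eq:Phi}
\Phi_t(u,\bp):=\frac{\mu t_0}{2}\|u-w_1\|^2+\sum_{s=1}^t\Big(\langle g_s(\bp),u-w_s\rangle+\frac{(1-\epsilon)\mu}{2}\|u-w_s\|^2+\frac{\eta_s}{2}\|g_s(\bp)\|^2\Big)+\frac{6}{\epsilon\mu}P_t(\bp).
\end{align}
The \emph{follow-the-joint-leader} update is
\begin{align}\label{eq:update}
w_{t+1}:=\arg\min_{u\in\cW}\ \inf_{\bp}\Phi_t(u,\bp).
\end{align}

The inequality $\Phi_t(u,\bp)\ge0$ says that, up to the penalty, the decisions satisfy the usual regret bound of online gradient descent run on $g_s(\bp)$. Thus \eqref{eq:update} moves to the comparator for which this bound is closest to failing. Lemma \ref{lem:potential} shows that the bound never fails and that \eqref{eq:update} is a convex quadratic problem. It has $d+\mathcal{O}(n\log(1+t))$ variables, and it is a linear system when $\cW=\R^d$.

\noindent\textbf{Maximum rule.} The simplest admissible rule uses a single phase, $\underline a=0$ and $a_t^j=n\max_{s\le t}z_s^j$. It needs no information about $b$ or the noise.

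The adversarial analysis uses two assumptions, both implied by those of \cite{dong}.

\begin{assumption}[Smoothness and strong convexity]\label{as:1}
Every $f_t$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}[Bounded gradient at the solution]\label{as:2}
For every $t$, $\|\nabla f_t(w^*)\|\le\xi$.
\end{assumption}

\begin{theorem}\label{thm:adv}
Let $\alpha<\frac12$, and define the accumulated disagreement of the honest participants as
\begin{align*}
V_T:=\frac1h\sum_{j\in\cH}\max_{t\le T}\frac1t\Big\|\sum_{s=1}^t\big(\nabla f_s^j(w_s)-\nabla f_s(w_s)\big)\Big\|^2 .
\end{align*}
Under Assumptions \ref{as:1} and \ref{as:2}, the update \eqref{eq:update} with the maximum rule, $\epsilon=\frac14$ and $\cW=\R^d$ satisfies
\begin{align*}
R_T\le13L\|w_1-w^*\|^2+\frac{2\xi^2}{\mu}\log(1+T)+\frac{288}{(1-2\alpha)\mu}V_T .
\end{align*}
\end{theorem}

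If $\|\nabla f_t^j(w_t)-\nabla f_t(w_t)\|\le\sigma$ as in \cite{dong}, then $V_T\le\sigma^2T$. In this worst case the bound is linear, and it does not improve on the last term of \eqref{eq:oldadv} when $C_\alpha$ is small. Linear regret, however, requires an honest participant whose deviations accumulate linearly. An adversarial sequence of average losses is not enough.

\begin{example}
At each step, let the environment choose $h$ losses adversarially, subject to Assumptions \ref{as:1} and \ref{as:2} and the deviation bound $\sigma$. Suppose these losses are then dealt to the honest participants in a uniformly random order. The sums inside $V_T$ are now martingales. Doob's inequality on each block $2^{i-1}\le t<2^i$ gives $\E V_T\le8\sigma^2(1+\log_2T)$. Hence $\E R_T=\mathcal{O}(\log T)$.
\end{example}

\section{Minimax Stochastic Regret Bounds of Byzantine-Robust Follow-the-Joint-Leader}\label{sec:sto}

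We now turn to the i.i.d.\ setting. The following are Assumptions 5--7 of \cite{dong}. They require neither convexity nor smoothness of the individual losses, and no moment beyond the second.

\begin{assumption}[Smoothness and strong convexity]\label{as:3}
$F$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:4}
There is $\sigma>0$ such that, for $f\sim\mathcal{D}$ and all $w$, $\E\nabla f(w)=\nabla F(w)$ and $\E\|\nabla f(w)-\nabla F(w)\|^2\le\sigma^2$.
\end{assumption}

The maximum rule charges each honest participant for its largest score ever, which is too costly for \eqref{eq:new}. The next rule starts from a penalty that vanishes at the uniform weights and raises it only when necessary. It uses $\sigma$ and $\gamma$, but not the actual value of $b$.

\noindent\textbf{Trust rule.} Let $\Lambda:=10^5\sigma^2/\gamma^2$. The server keeps a trust value $\omega^j\in(0,1]$ for each participant, and resets all of them to one when a phase begins. At step $t$, define for $\theta\ge0$
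\begin{align}\label{eq:trust}
\omega^j(\theta):=\max\big\{\omega^je^{-\theta z_t^j},\ \min\{\omega^j,\Lambda/z_t^j\}\big\},\qquad \Lambda/0:=\infty .
\end{align}
The server finds the least $\theta$ with $\sum_j\omega^j(\theta)z_t^j\le2n\Lambda$. It exists because this sum is continuous in $\theta$ and eventually at most $n\Lambda$. The server replaces each $\omega^j$ by $\omega^j(\theta)$ and sets $a_t^j:=2n\Lambda/\omega^j$. If $t$ is the last step of an epoch and $\sum_j\omega^j<n/2$, a new phase begins at step $t+1$. This rule is admissible with $\underline a=2n\Lambda$.

\begin{theorem}\label{thm:main}
Let $0<\gamma\le1-2\alpha$. Under Assumptions \ref{as:3} and \ref{as:4}, the update \eqref{eq:update} with the trust rule, $\epsilon=\frac14$ and $\cW=\R^d$ satisfies, for every attack and every $T\ge1$,
\begin{align*}
S_T\le25L\|w_1-w^*\|^2+\frac{C\sigma^2}{\gamma^4\mu}\Big(\frac{\log(1+T)}{n}+\alpha\Big),
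\end{align*}
where $C$ is a universal constant.
\end{theorem}

We have not optimized $C$, which is large, and we do not claim that the factor $\gamma^{-4}$ is tight. The next theorem removes both from the logarithmic term, at the price of a larger lower-order term.

\begin{theorem}\label{thm:sharp}
Let $\alpha<\frac12$, $\epsilon\in(0,\frac14]$ and $\|w_1-w^*\|\le D$. Let the server first project each message of step $t$ onto the ball of radius $\lambda_t:=2LD+\sigma\sqrt{n\tau_t}/\epsilon$ around the origin. Under Assumptions \ref{as:3} and \ref{as:4}, the update \eqref{eq:update} with the maximum rule and $\cW=\{u:\|u-w_1\|\le D\}$ satisfies, for every attack and every $T\ge1$,
\begin{align*}
S_T\le(1+10\epsilon)\frac{\sigma^2}{2\mu h}\log(1+T)+C'\sqrt{\log(1+T)},
\end{align*}
where $C'$ depends only on $\epsilon,n,L,\mu,\sigma$ and $D$.
\end{theorem}

Three examples show that these bounds are optimal. Let $S_T^*$ be the infimum, over all algorithms, of the worst-case stochastic regret. The worst case is taken over all $\mathcal{D}$ satisfying Assumptions \ref{as:3} and \ref{as:4} with $\|w^*\|\le D$, all Byzantine sets of size $b$, and all attacks. The algorithms may be randomized, may know all the parameters, and may transmit entire loss functions. Fix a unit vector $v\in\R^d$.

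\begin{example}\label{ex:init}
Let all losses equal $\frac L2\|w-Dv\|^2$, or let all equal $\frac L2\|w+Dv\|^2$. The first decision cannot depend on the sign, and its average regret over the two cases is at least $LD^2/2$. Hence $S_T^*\ge LD^2/2$.
\end{example}

\begin{example}\label{ex:gauss}
Let $f(w)=\frac\mu2\|w-yv\|^2$, where $y$ is Gaussian with mean $\theta\in[-D,D]$ and variance $\sigma^2/\mu^2$. Let the attackers send constants, and reveal $\cH$ to the server. Give $\theta$ the prior density $\frac1D\cos^2\frac{\pi\theta}{2D}$, whose Fisher information is $\pi^2/D^2\le10/D^2$. The van Trees inequality \cite{gill} says that the Bayes mean squared error is at least the reciprocal of the sum of the Fisher informations of the data and the prior. Since $w_t$ depends on $h(t-1)$ samples,
\begin{align*}
\E\|w_t-\theta v\|^2\ge\Big(\frac{h(t-1)\mu^2}{\sigma^2}+\frac{10}{D^2}\Big)^{-1}.
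\end{align*}
Multiplying by $\mu/2$ and summing over $t$ gives $S_T^*\ge\frac{\sigma^2}{2\mu h}\log\big(1+\frac{h\mu^2D^2T}{10\sigma^2}\big)$.
\end{example}

\begin{example}\label{ex:spike}
We adapt the pair of distributions used in \cite{farhadkhani}. Suppose that $b\ge1$ and $\mu^2D^2T\ge\alpha\sigma^2$. Put $\rho=\alpha/(2T)$, and again let $f(w)=\frac\mu2\|w-yv\|^2$.

In the first scenario, $y=\sigma/(\mu\sqrt\rho)$ with probability $\rho$ and $y=0$ otherwise, and the attackers imitate honest participants. The gradient variance is at most $\sigma^2$, and $w^*=\theta v$ with $\theta=\sigma\sqrt\rho/\mu\le D$. Let $\mathcal{E}$ be the event that at most $b$ rows of the $n\times T$ array of samples are nonzero. The expected number of nonzero rows is at most $b/2$, so $\Pr(\mathcal{E})\ge\frac12$.

In the second scenario, $y=0$ always, so $w^*=0$. The adversary draws an array from the first scenario in advance. On $\mathcal{E}$, it corrupts $b$ participants that include the nonzero rows, and they follow the protocol on their rows. Otherwise it corrupts any $b$ participants and does not attack. This is a mixture of permitted attacks.

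Couple the scenarios through the array and the randomness of the algorithm. On $\mathcal{E}$ the decisions coincide, and $\|w_t\|^2+\|w_t-\theta v\|^2\ge\theta^2/2$. The two regrets therefore sum to at least $T\mu\theta^2/8$. Hence $S_T^*\ge\frac{\alpha\sigma^2}{32\mu}$.
\end{example}

Combining Examples \ref{ex:init}--\ref{ex:spike} with Theorem \ref{thm:main} for $w_1=0$ gives the first statement below. Combining Example \ref{ex:gauss} with Theorem \ref{thm:sharp}, and letting $T\to\infty$ and then $\epsilon\to0$, gives the second.

\begin{corollary}
Let $L\ge\mu>0$ and $d\ge1$. If $\alpha\le0.49$ and $D^2\ge\frac{\sigma^2}{\mu^2}\max\{\frac{10}{h},\frac\alpha T\}$, then, up to universal constants,
\begin{align*}
S_T^*=\Theta\Big(LD^2+\frac{\sigma^2}{\mu}\Big(\frac{\log(1+T)}{n}+\alpha\Big)\Big).
\end{align*}
For every $\alpha<\frac12$ and $D>0$,
\begin{align*}
\lim_{T\to\infty}\frac{S_T^*}{\log T}=\frac{\sigma^2}{2\mu h}.
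\end{align*}
\end{corollary}

\begin{remark}
These results are consistent with the lower bounds of \cite{alistarh,yin,farhadkhani}, whose hard instances and attacks are tailored to one prescribed step. Theorem \ref{thm:main} shows that a single instance and attack cannot be that hard at many time scales. For fixed $\alpha>0$ and $L=\mu$, the sum of the per-step minimax errors exceeds the minimax regret by a factor of order $\min\{n,\log T\}$ when $D$ is of order $\sigma/\mu$.
\end{remark}

\section{Conclusions}\label{sec:conc}

We have determined the minimax stochastic regret of Byzantine-robust distributed online learning under strong convexity and bounded variance, including its exact leading constant. Up to constant factors, the attackers add only a term independent of the horizon, so the benefit of collaboration survives in the long run.

Two questions remain open. One is the optimal dependence of the additive term on $1-2\alpha$. The other is whether a single algorithm attains both the exact constant of Theorem \ref{thm:sharp} and the additive terms of Theorem \ref{thm:main}. Our results are theoretical, and we have not evaluated the algorithms numerically.

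\appendices

\section{Proof of Theorem \ref{thm:adv}}

Let $K$ be the epoch containing step $T$. The choice of parameters gives
\begin{align}\label{eq:facts}
\eta_t\le\frac{\epsilon}{3L},\qquad \sum_{t=1}^T\frac{1}{\tau_t}\le\min\{K,\log(1+T)\},\qquad K\le3\log(1+T).
\end{align}
When $\epsilon=\frac14$, we also have $\eta_t=2/(\mu\tau_t)$, $t_0\ge24$ and $\mu t_0\le25L$. Let $\bar p$ be the uniform probability vector on $\cH$, and let $\bar\bp=(\bar p,\bar p,\dots)$. We need two deterministic lemmas, proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:potential}
For every admissible rule and every sequence of messages, $\Phi_t$ is jointly convex and \eqref{eq:update} has a unique solution. Moreover, for all $t\ge0$, $u\in\cW$ and weightings $\bp$,
\begin{align*}
\Phi_t(u,\bp)\ge\frac{1}{2\eta_t}\|u-w_{t+1}\|^2 .
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:max}
Let $c_1,\dots,c_T$ be any vectors, and put $Y^j:=\max_{t\le T}\|G_t^j-c_t\|^2/\tau_t$. Under the maximum rule, $P_T(\bar\bp)\le\frac{12}{\gamma h}\sum_{j\in\cH}Y^j$.
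\end{lemma}

Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. Then $f(u)-f(w)-\langle\nabla f(w),u-w\rangle$ is at least $\frac\mu2\|u-w\|^2$. It is also at least $\frac1{2L}\|\nabla f(u)-\nabla f(w)\|^2$ \cite[Theorem 2.1.5]{nesterov}. A convex combination of the two bounds yields
\begin{align}\label{eq:convex}
f(w)-f(u)\le\langle\nabla f(w),w-u\rangle-\frac{(1-\epsilon)\mu}{2}\|w-u\|^2-\frac{\epsilon}{2L}\|\nabla f(w)-\nabla f(u)\|^2 .
\end{align}
Apply \eqref{eq:convex} to $f_t$, $w_t$ and $w^*$, and sum over $t$. Since $g_t(\bar\bp)=\nabla f_t(w_t)$ and $\Phi_T(w^*,\bar\bp)\ge0$,
\begin{align*}
R_T\le\frac{\mu t_0}{2}\|w_1-w^*\|^2+\frac{24}{\mu}P_T(\bar\bp)+\sum_{t=1}^T\Big(\frac{\eta_t}{2}\|\nabla f_t(w_t)\|^2-\frac{\epsilon}{2L}\|\nabla f_t(w_t)-\nabla f_t(w^*)\|^2\Big).
\end{align*}
We have $\frac12\|\nabla f_t(w_t)\|^2\le\|\nabla f_t(w_t)-\nabla f_t(w^*)\|^2+\xi^2$. By \eqref{eq:facts}, the last sum is therefore at most $\xi^2\sum_t\eta_t\le\frac{2\xi^2}{\mu}\log(1+T)$. Lemma \ref{lem:max} with $c_t=\sum_{s\le t}\nabla f_s(w_s)$ and $\gamma=1-2\alpha$ gives $P_T(\bar\bp)\le12V_T/(1-2\alpha)$. The theorem follows. \qed

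\section{Proof of Theorem \ref{thm:main}}

For $j\in\cH$, let $x_t^j:=\nabla f_t^j(w_t)-\nabla F(w_t)$. Given $\cF_{t-1}$, these vectors are independent and centered, with second moments at most $\sigma^2$. We continue the process beyond $T$, with the attackers sending zero, and define
\begin{align*}
M_t^j:=\sum_{s=1}^tx_s^j,\qquad Z_k^j:=\frac{1}{m_k}\max_{0\le t\le m_k}\|M_t^j\|^2 .
\end{align*}
Two statistics describe the honest noise in epoch $k$:
\begin{itemize}
\item $N_k$ is the least number of honest participants whose deletion makes the sum of the remaining $Z_k^j$ at most $44n\sigma^2$.
\item $Q_k$ is the $q$-th largest of the $Z_k^j$, where $q:=\lceil\gamma n/8\rceil$.
\end{itemize}
We always delete the largest values, breaking ties by index. Put $N:=\sum_{k=1}^KN_k$ and $\bar Q:=88\sigma^2/\gamma$. The next two lemmas are proved in Appendix \ref{app:lemmas}. The first shows that these statistics are small. The second uses them to build a cheap weighting.

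\begin{lemma}\label{lem:tail}
For every $k\ge1$, $\E N_k^2\le1$ and $\E(Q_k-\bar Q)_+\le16\bar Q/(\gamma n)$.
\end{lemma}

\begin{lemma}\label{lem:comparator}
Under the trust rule there is a weighting $\bp$, depending on the whole trajectory, such that each $p_r$ is supported on $\cH$, $0\le p_r^j\le3/(\gamma n)$, and
\begin{align*}
\Delta:=\sum_{r\le r(T)}\|p_r-\bar p\|^2\le\frac{51(b+N)}{\gamma^2n^2},\qquad
P_T(\bp)\le\frac{101\Lambda(b+N)}{\gamma^2n}+\frac{192}{\gamma}\sum_{k=1}^K(Q_k-\bar Q)_+ .
\end{align*}
\end{lemma}

\textbf{Step 1: Integrability.} Taking $\mathcal{S}=\cH$ in \eqref{eq:score} shows that the honest scores are integrable, since differences of honest messages are differences of noise vectors. By \eqref{eq:trust}, $a_t^j\le2n\max\{\Lambda,\max_{s\le t}z_s^j\}$, so $P_t(\bar\bp)$ is integrable. Lemma \ref{lem:potential} at $(w^*,\bar\bp)$ now gives $\E\|w_{t+1}-w^*\|^2<\infty$ by induction on $t$. In particular, $S_T<\infty$.

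\textbf{Step 2: A pathwise bound.} For any weighting $\bp$, write $\zeta_t:=g_t(\bp)-\nabla F(w_t)$. Combining \eqref{eq:convex} for $F$ with $\Phi_T(w^*,\bp)\ge0$ gives
\begin{align}\label{eq:master}
\sum_{t=1}^T\big(F(w_t)-F(w^*)\big)\le{}&\frac{\mu t_0}{2}\|w_1-w^*\|^2+\frac{6}{\epsilon\mu}P_T(\bp)-\sum_{t=1}^T\langle\zeta_t,w_t-w^*\rangle\\
&+\sum_{t=1}^T\Big(\frac{\eta_t}{2}\|\nabla F(w_t)+\zeta_t\|^2-\frac{\epsilon}{2L}\|\nabla F(w_t)\|^2\Big).\nonumber
\end{align}
This holds for all weightings simultaneously, so we may use the one from Lemma \ref{lem:comparator}. Let $\delta_r:=p_r-\bar p$. Then $\zeta_t=\bar x_t+y_t$, where
\begin{align*}
\bar x_t:=\frac1h\sum_{j\in\cH}x_t^j,\qquad y_t:=\sum_{j\in\cH}\delta_{r(t)}^jx_t^j .
\end{align*}
Since $\frac32\eta_t\le\frac{\epsilon}{2L}$, the last sum in \eqref{eq:master} is at most $\frac32\sum_t\eta_t(\|\bar x_t\|^2+\|y_t\|^2)$. Moreover, $\E\langle\bar x_t,w_t-w^*\rangle=0$, $\E\|\bar x_t\|^2\le\sigma^2/h$ and $\sum_t\eta_t\le2K/\mu$. Hence
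\begin{align}\label{eq:split}
S_T\le\frac{25L}{2}\|w_1-w^*\|^2+\frac{3\sigma^2K}{\mu h}+\frac{24}{\mu}\E P_T(\bp)+\E\Big|\sum_{t=1}^T\langle y_t,w_t-w^*\rangle\Big|+\frac32\E\sum_{t=1}^T\eta_t\|y_t\|^2 .
\end{align}
Lemma \ref{lem:tail} and Minkowski's inequality give $(\E N^2)^{1/2}\le K$. Lemmas \ref{lem:tail} and \ref{lem:comparator} then give, for a universal $C_1$,
\begin{align}\label{eq:moments}
(\E\Delta^2)^{1/2}\le\frac{51(b+K)}{\gamma^2n^2},\qquad \E P_T(\bp)\le\frac{C_1\sigma^2(b+K)}{\gamma^4n}.
\end{align}
The vectors $\delta_r$ depend on the future, so $y_t$ need not be centered. The next two steps separate them from the noise by the Cauchy--Schwarz inequality.

\textbf{Step 3: The linear term.} For $j\in\cH$, let
\begin{align*}
A_r^j:=\sum_{t=1}^T\mathbf 1\{r(t)=r\}\langle x_t^j,w_t-w^*\rangle .
\end{align*}
The index $r(t)$ is $\cF_{t-1}$-measurable, so the summands are martingale differences. By their orthogonality and strong convexity,
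\begin{align*}
\E\sum_{r,j}(A_r^j)^2\le n\sigma^2\sum_{t=1}^T\E\|w_t-w^*\|^2\le\frac{2n\sigma^2}{\mu}S_T .
\end{align*}
Since $\sum_t\langle y_t,w_t-w^*\rangle=\sum_{r,j}\delta_r^jA_r^j$, we obtain
\begin{align}\label{eq:linear}
\E\Big|\sum_{t=1}^T\langle y_t,w_t-w^*\rangle\Big|\le\Big(\E\Delta\cdot\frac{2n\sigma^2}{\mu}S_T\Big)^{1/2}\le\frac{S_T}{2}+\frac{n\sigma^2}{\mu}\E\Delta .
\end{align}

\textbf{Step 4: The quadratic term.} For distinct $i,j\in\cH$, let
\begin{align*}
\Gamma_r^{ij}:=\sum_{t=1}^T\mathbf 1\{r(t)=r\}\eta_t\langle x_t^i,x_t^j\rangle,\qquad \Gamma:=\Big(\sum_r\sum_{i\ne j}(\Gamma_r^{ij})^2\Big)^{1/2}.
\end{align*}
By conditional independence, $\langle x_t^i,x_t^j\rangle$ has conditional mean zero and conditional second moment at most $\sigma^4$. Thus
\begin{align*}
\E\Gamma^2\le n^2\sigma^4\sum_{t=1}^T\eta_t^2\le\frac{4n^2\sigma^4}{\mu^2t_0}\le\frac{n^2\sigma^4}{\mu^2}.
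\end{align*}
Expand $\|y_t\|^2$. For the diagonal terms, use $|\delta_r^j|\le3/(\gamma n)$. For the others, use $\sum_{i\ne j}\delta_r^i\delta_r^j\Gamma_r^{ij}\le\|\delta_r\|^2\Gamma$. This gives
\begin{align}\label{eq:quad}
\E\sum_{t=1}^T\eta_t\|y_t\|^2\le\frac{9}{\gamma^2n^2}\sum_{t=1}^T\eta_t\sum_{j\in\cH}\E\|x_t^j\|^2+\E(\Delta\Gamma)\le\frac{18\sigma^2K}{\gamma^2\mu n}+\frac{n\sigma^2}{\mu}(\E\Delta^2)^{1/2}.
\end{align}

Insert \eqref{eq:moments}, \eqref{eq:linear} and \eqref{eq:quad} into \eqref{eq:split}, and move $S_T/2$ to the left. For a universal $C_2$, the result is
\begin{align*}
S_T\le25L\|w_1-w^*\|^2+\frac{C_2\sigma^2(b+K)}{\gamma^4\mu n}.
\end{align*}
Since $K\le3\log(1+T)$, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:sharp}}

Lemmas \ref{lem:potential} and \ref{lem:max} hold for arbitrary messages, and $w^*\in\cW$. Hence \eqref{eq:master} applies to the projected messages. We use it with $\bp=\bar\bp$. Below, $C_3,C_4,C_5$ depend only on $\epsilon,n,L,\mu,\sigma$ and $D$.

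\textbf{Step 1: The effect of the projection.} For $j\in\cH$, let $\tilde x_t^j$ be the projected message minus $\nabla F(w_t)$. Because $w_t,w^*\in\cW$, we have $\|\nabla F(w_t)\|\le2LD\le\lambda_t$. Projections are nonexpansive, so $\|\tilde x_t^j\|\le\min\{\|x_t^j\|,2\lambda_t\}$. The inequality $(s-c)_+\le s^2/(4c)$ for $c>0$ gives
\begin{align*}
\|\tilde x_t^j-x_t^j\|\le\Big(\|x_t^j\|-\frac{\sigma\sqrt{n\tau_t}}{\epsilon}\Big)_+\le\frac{\epsilon\|x_t^j\|^2}{4\sigma\sqrt{n\tau_t}} .
\end{align*}
The bias $\beta_t:=\E[\tilde x_t^j\mid\cF_{t-1}]$ is the same for all honest $j$, and it satisfies $\|\beta_t\|\le\epsilon\sigma/(4\sqrt{n\tau_t})$.

The vector $\zeta_t$ in \eqref{eq:master} is the average of the $h$ conditionally independent vectors $\tilde x_t^j$. Therefore
\begin{align*}
\E\big[\|\nabla F(w_t)+\zeta_t\|^2\mid\cF_{t-1}\big]&\le\|\nabla F(w_t)+\beta_t\|^2+\frac{\sigma^2}{h}\le2\|\nabla F(w_t)\|^2+\Big(1+\frac{\epsilon^2}{8}\Big)\frac{\sigma^2}{h},\\
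-\E\big[\langle\zeta_t,w_t-w^*\rangle\mid\cF_{t-1}\big]&\le\frac{\epsilon\mu}{2}\|w_t-w^*\|^2+\frac{\|\beta_t\|^2}{2\epsilon\mu}\le\epsilon\big(F(w_t)-F(w^*)\big)+\frac{\epsilon\sigma^2}{32\mu n\tau_t}.
\end{align*}
Substituting these bounds into \eqref{eq:master} and using \eqref{eq:facts} yields
\begin{align}\label{eq:sharp}
(1-\epsilon)S_T\le\frac{\mu t_0}{2}D^2+\frac{1+\epsilon}{1-2\epsilon}\cdot\frac{\sigma^2}{2\mu h}\log(1+T)+\frac{6}{\epsilon\mu}\E P_T(\bar\bp).
\end{align}

\textbf{Step 2: The penalty.} Fix $j\in\cH$. Let $\chi_t:=\tilde x_t^j-\beta_t$ and $\tilde M_t:=\sum_{s\le t}\chi_s$. This is a martingale with $\|\chi_t\|\le4\lambda_t$ and $\E[\|\chi_t\|^2\mid\cF_{t-1}]\le\sigma^2$. Expanding the fourth power gives
\begin{align*}
\E\big[\|\tilde M_t\|^4\mid\cF_{t-1}\big]\le\|\tilde M_{t-1}\|^4+10\sigma^2\|\tilde M_{t-1}\|^2+32\lambda_t^2\sigma^2 .
\end{align*}
Since $\E\|\tilde M_t\|^2\le\sigma^2t$ and $\lambda_t^2/\tau_t$ is bounded, $\E\|\tilde M_t\|^4\le C_3\tau_t^2$. By Doob's $L^4$ inequality, the maximum of $\|\tilde M_t\|^4/\tau_t^2$ over any one epoch has expectation at most $C_4$. Summing over $K$ epochs and applying Jensen's inequality,
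\begin{align*}
\E\max_{t\le T}\|\tilde M_t\|^2/\tau_t\le\sqrt{C_4K}.
\end{align*}
Also $\|\sum_{s\le t}\beta_s\|\le\sigma\sqrt{\tau_t}$. With $c_t=\sum_{s\le t}\nabla F(w_s)$, it follows that $\E Y^j\le2\sigma^2+2\sqrt{C_4K}$. Lemma \ref{lem:max} with $\gamma=1/n\le1-2\alpha$ now gives $\E P_T(\bar\bp)\le C_5\sqrt{\log(1+T)}$.

Finally, $\frac{1+\epsilon}{(1-\epsilon)(1-2\epsilon)}\le1+10\epsilon$ for $\epsilon\le\frac14$, so \eqref{eq:sharp} proves the theorem. \qed

\section{Proof of Supporting Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:potential}}
\begin{proof}
We first show that $\Phi_t(u,\bp)-\|u\|^2/(2\eta_t)$ is jointly convex. Fix a step $s$, and let $i$ have the smallest score at that step. Any two majorities intersect, so for every $j$
\begin{align*}
\|G_s^j-G_s^i\|\le\sqrt{\tau_sz_s^j}+\sqrt{\tau_sz_s^i}\le2\sqrt{\tau_sz_s^j}.
\end{align*}
Let $\delta\in\R^n$ have entries summing to zero. By the Cauchy--Schwarz inequality and Definition \ref{def},
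\begin{align*}
\Big\|\sum_j\delta^jG_s^j\Big\|=\Big\|\sum_j\delta^j(G_s^j-G_s^i)\Big\|\le2\sqrt{\tau_s}\sum_j|\delta^j|\sqrt{z_s^j}\le2\Big(\tau_s\sum_ja_s^j(\delta^j)^2\Big)^{1/2}.
\end{align*}
Hence, for every $v\in\R^d$,
\begin{align}\label{eq:cross}
\Big|\Big\langle\sum_j\delta^jG_s^j,v\Big\rangle\Big|\le\frac{\epsilon\mu\tau_s}{6}\|v\|^2+\frac{6}{\epsilon\mu}\sum_ja_s^j(\delta^j)^2 .
\end{align}
Consider a direction $(v,\delta_1,\delta_2,\dots)$ in which each $\delta_r$ sums to zero. The quadratic part of $\Phi_t$ in this direction is at least
\begin{align*}
\frac{(1-\epsilon)\mu\tau_t}{2}\|v\|^2+\sum_{r\le r(t)}\Big(\Big\langle\sum_j\delta_r^jG_{t[r]}^j,v\Big\rangle+\frac{6}{\epsilon\mu}\sum_ja_{t[r]}^j(\delta_r^j)^2\Big).
\end{align*}
For $r<r(t)$, the numbers $\tau_{t[r]}$ are distinct values $m_k\le\tau_t$. Thus $\sum_{r\le r(t)}\tau_{t[r]}\le3\tau_t$. By \eqref{eq:cross}, the last display is at least $\frac{(1-2\epsilon)\mu\tau_t}{2}\|v\|^2=\|v\|^2/(2\eta_t)$. This proves the convexity claim.

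We prove the inequality by induction. It holds at $t=0$ because $\mu t_0\ge1/\eta_0$. Next, observe that $P_t\ge P_{t-1}$. Indeed, the coefficients do not decrease within a phase, and a new phase $r$ adds at least $\underline a(\|p_r\|^2-1/n)\ge0$. Also $1/\eta_{t-1}+(1-\epsilon)\mu\ge1/\eta_t$. For $u\in\cW$, the induction hypothesis therefore gives
\begin{align*}
\Phi_t(u,\bp)\ge\frac{\|u-w_t\|^2}{2\eta_t}+\langle g_t(\bp),u-w_t\rangle+\frac{\eta_t}{2}\|g_t(\bp)\|^2=\frac{\|u-w_t+\eta_tg_t(\bp)\|^2}{2\eta_t}\ge0 .
\end{align*}
Let $\varphi(u):=\inf_\bp\Phi_t(u,\bp)$. Partial minimization preserves convexity, so $\varphi(u)-\|u\|^2/(2\eta_t)$ is convex. It is nowhere $+\infty$ and is finite at $w_1$, so it is finite everywhere. Thus $\varphi$ is $1/\eta_t$-strongly convex and has a unique minimizer $w_{t+1}$ on $\cW$. For $u\in\cW$,
\begin{align*}
\varphi(u)\ge\varphi(w_{t+1})+\frac{\|u-w_{t+1}\|^2}{2\eta_t}.
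\end{align*}
Since $\varphi(w_{t+1})\ge0$, the induction is complete.
\end{proof}

\subsection{Proof of Lemma \ref{lem:max}}
\begin{proof}
Let $\mathcal{S}$ consist of the $\lfloor n/2\rfloor+1$ honest participants with the smallest $Y^j$, and let $\bar Y$ be the largest of their values. At least $h-\lfloor n/2\rfloor\ge\gamma n/2$ honest participants have $Y^j\ge\bar Y$, so $\bar Y\le\frac{2}{\gamma n}\sum_{j\in\cH}Y^j$. Using $\mathcal{S}$ in \eqref{eq:score} gives $z_t^j\le2Y^j+2\bar Y$ for $t\le T$. Therefore
\[
P_T(\bar\bp)=\frac{n}{h^2}\sum_{j\in\cH}\max_{t\le T}z_t^j\le\frac2h\Big(2+\frac4\gamma\Big)\sum_{j\in\cH}Y^j\le\frac{12}{\gamma h}\sum_{j\in\cH}Y^j.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:tail}}
\begin{proof}
The variables $Z_k^j$ need not be independent, because the law of the noise depends on the common decisions. We handle this with the pathwise form of Doob's inequality (see \cite{acciaio}). Fix $j\in\cH$, write $v_t:=\|M_t^j\|$ and $\bar v_t:=\max_{s\le t}v_s$, and let
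\begin{align*}
U_t^j:=4v_t^2+2\bar v_t^2-4v_t\bar v_t=\bar v_t^2+(2v_t-\bar v_t)^2\ge\bar v_t^2 .
\end{align*}
The map $y\mapsto2y^2-4v_ty$ is minimized at $v_t$, and $\bar v_t\in\{\bar v_{t-1},v_t\}$. Hence $U_t^j\le4v_t^2+2\bar v_{t-1}^2-4v_t\bar v_{t-1}$. We have $\E[v_t\mid\cF_{t-1}]\ge v_{t-1}$ and $\E[v_t^2\mid\cF_{t-1}]\le v_{t-1}^2+\sigma^2$. It follows that
\begin{align*}
\E[U_t^j\mid\cF_{t-1}]\le U_{t-1}^j+4\sigma^2 .
\end{align*}
In particular, $\E Z_k^j\le4\sigma^2$. Given $\cF_{t-1}$, the variables $U_t^j$ are independent across $j$. So for $\theta\ge0$, the process
\begin{align*}
\prod_{j\in\cH}\Big(1+\frac{\theta}{m_k}\big(U_t^j+4\sigma^2(m_k-t)\big)\Big),\qquad0\le t\le m_k,
\end{align*}
is a nonnegative supermartingale. Comparing its endpoints gives $\E\prod_{j\in\cH}(1+\theta Z_k^j)\le e^{4\theta n\sigma^2}$.

Let $\lambda>0$, and let $i\ge1$ be an integer. Bernoulli's inequality gives $1+\theta Z\ge(1+\theta\lambda)^{\min\{Z/\lambda,1\}}$ for $Z\ge0$. By Markov's inequality with $\theta=i/(4n\sigma^2)$, and since $4e<11$,
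\begin{align}\label{eq:tail}
\Pr\Big(\sum_{j\in\cH}\min\{Z_k^j/\lambda,1\}\ge i\Big)\le\Big(\frac{11n\sigma^2}{i\lambda}\Big)^i .
\end{align}

Suppose that $N_k\ge i$, and take $\lambda=44n\sigma^2/i$. If the $i$-th largest $Z_k^j$ is at least $\lambda$, the event in \eqref{eq:tail} occurs. Otherwise, the values left after deleting the $i-1$ largest are all below $\lambda$ and sum to more than $i\lambda$, so the event occurs again. Thus $\Pr(N_k\ge i)\le4^{-i}$, and $\E N_k^2\le\sum_{i\ge1}(2i-1)4^{-i}=\frac59$.

Taking $i=q$ in \eqref{eq:tail} gives $\Pr(Q_k\ge\lambda)\le(\bar Q/\lambda)^q$. If $q\ge2$, integration yields
\begin{align*}
\E(Q_k-\bar Q)_+\le\frac{\bar Q}{q-1}\le\frac{2\bar Q}{q}\le\frac{16\bar Q}{\gamma n}.
\end{align*}
If $q=1$, then $\gamma n\le8$, and $\E Q_k\le4n\sigma^2\le\bar Q\le16\bar Q/(\gamma n)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:comparator}}
\begin{proof}
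Let $\cH_k:=\{j\in\cH:Z_k^j\le Q_k\}$. This set omits at most $q-1<\gamma n/8$ honest participants, so it is a majority by \eqref{eq:gamma}. Suppose step $t$ lies in epoch $k$ and its phase began at step $s+1$. For $i,j\in\cH$,
\begin{align*}
\|G_t^j-G_t^i\|^2=\|(M_t^j-M_s^j)-(M_t^i-M_s^i)\|^2\le8m_k(Z_k^j+Z_k^i).
\end{align*}
Using $\mathcal{S}=\cH_k$ in \eqref{eq:score} and $\tau_t>m_k/2$, we get
\begin{align}\label{eq:honestscore}
z_t^j\le16(Z_k^j+Q_k),\qquad j\in\cH .
\end{align}

Cut the last phase off at $T$. Let $N^{(r)}$ be the sum of $N_k$ over the epochs that meet phase $r$, so that $\sum_rN^{(r)}=N$. We distinguish two kinds of phases.

\textbf{Case 1: $N^{(r)}\le\gamma n/16$.} Let $\cI$ be the set of honest participants that are not deleted in any epoch of this phase. Then $n-|\cI|\le b+N^{(r)}$. For each epoch $k$ of the phase, $\sum_{j\in\cI}Z_k^j\le44n\sigma^2$. At least $q-N^{(r)}\ge\gamma n/16$ members of $\cI$ have $Z_k^j\ge Q_k$, so $Q_k\le704\sigma^2/\gamma$. By \eqref{eq:honestscore}, every step of the phase satisfies
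\begin{align}\label{eq:goodscore}
\sum_{j\in\cI}z_t^j\le16\Big(44+\frac{704}{\gamma}\Big)n\sigma^2\le\frac{\gamma}{8}n\Lambda .
\end{align}

Now let $\theta$ in \eqref{eq:trust} increase from zero to its final value. The right derivative of $\omega^j(\theta)$ is $-\omega^j(\theta)z_t^j$ if $\omega^j(\theta)z_t^j>\Lambda$, and is zero otherwise. Before the final value, $\sum_j\omega^j(\theta)z_t^j>2n\Lambda$, and the terms with zero derivative contribute at most $n\Lambda$. So the total trust falls at rate at least $n\Lambda$. By \eqref{eq:goodscore}, the trust of $\cI$ falls at rate at most $\gamma n\Lambda/8$. Over the whole phase, $\cI$ therefore bears at most a fraction $\gamma/8$ of the total loss of trust.

Let $\omega^j$ be the values at the last step of the phase, and let $W:=\sum_{j\in\cI}\omega^j$. The total loss is at most $n-W$, so
\begin{align*}
n-W\le b+N^{(r)}+\frac\gamma8(n-W).
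\end{align*}
This has two consequences. First, $n-W\le\frac87(b+N)$. Second, by \eqref{eq:gamma}, $n-W\le b+\frac{3\gamma n}{16}<\frac n2$. The total trust thus stays above $n/2$, and the phase is not closed. Hence Case 1 can occur only for the last phase.

Set $p_r^j:=\omega^j/W$ for $j\in\cI$, and $p_r^j:=0$ otherwise. Then $p_r^j\le2/n$, and
\begin{align*}
\|p_r-\bar p\|^2=\|p_r\|^2-\frac1h\le\frac1W-\frac1n=\frac{n-W}{nW}\le\frac{5(b+N)}{2n^2}.
\end{align*}
The contribution of this phase to $P_T(\bp)$ is $2n\Lambda(\frac1W-\frac1n)\le5\Lambda(b+N)/n$.

\textbf{Case 2: $N^{(r)}>\gamma n/16$.} There are at most $16N/(\gamma n)$ such phases. Let $k$ be the last epoch that meets the phase, and let $\hat\omega^j$ be the trust values when that epoch begins. They sum to at least $n/2$, because either they were just reset or the phase survived the previous epoch. By \eqref{eq:gamma},
\begin{align*}
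W:=\sum_{j\in\cH_k}\hat\omega^j\ge\frac n2-b-\frac{\gamma n}{8}\ge\frac{\gamma n}{3}.
\end{align*}
Set $p_r^j:=\hat\omega^j/W$ for $j\in\cH_k$, and $p_r^j:=0$ otherwise. Then $p_r^j\le3/(\gamma n)$, and $\|p_r-\bar p\|^2\le\|p_r\|^2\le3/(\gamma n)$.

For $j\in\cH_k$, \eqref{eq:honestscore} gives $z_t^j\le32Q_k$ throughout epoch $k$. By \eqref{eq:trust}, the trust at the last step of the phase satisfies
\begin{align*}
\omega^j\ge\min\Big\{\hat\omega^j,\frac{\Lambda}{32Q_k}\Big\}\ge\frac{\hat\omega^j\Lambda}{\max\{\Lambda,32Q_k\}}.
\end{align*}
Since $32\bar Q\le\Lambda$, the contribution of this phase to $P_T(\bp)$ is at most
\begin{align*}
\frac{2n\Lambda}{W^2}\sum_{j\in\cH_k}\frac{(\hat\omega^j)^2}{\omega^j}\le\frac{2n}{W}\max\{\Lambda,32Q_k\}\le\frac6\gamma\big(\Lambda+32(Q_k-\bar Q)_+\big).
\end{align*}

Different phases have different last epochs. Adding the bounds for at most one phase of Case 1 and at most $16N/(\gamma n)$ phases of Case 2 proves the lemma.
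\end{proof}

\end{document}
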